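# The Exact Price of Acting Through a Prediction Set

Claude

*Autonomous unpublished manuscript*

## Abstract

In decision-aware conformal prediction, a learner reports a set of labels and the probability masses of the labels outside it, and then takes the action that is robust to this report. Such methods can have linear regret even when their probabilities are exact. We ask how much of this regret is forced by coverage itself, and we determine the answer exactly.

For every loss matrix, the minimax regret per round with valid coverage and unbiased masses equals the value of a one-round problem. A polynomial-time algorithm attains it on every data stream. Over all losses in $[0,1]$, the worst case is the root $\pi\in(0,1)$ of $\pi(1-\log\pi)=1-\alpha$. We also find the sharp multiplicative bound, and the sharp forms of both bounds for any number of labels or actions. For cost–loss models with separated harms, we give the price in closed form. It vanishes exactly when the miscoverage level is at least the cost ratio.

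## 1 Introduction

A prediction set can be used to justify an action. A flood authority may announce which river levels it considers plausible and prepare for the worst of them. The public can then check both that the announcements are usually correct and that the preparations follow from them.

Wang, Zhou and Dobriban (2026) develop an online method of this kind, Decision-Aware Online Conformal Prediction (DCP). It selects a set from a nested family and estimates the mass of each excluded label. It then minimizes the worst expected loss consistent with those masses. Its long-run miscoverage is $\alpha$ on every stream.

Their bounds on the regret against the Bayes action contain approximation terms, and their Appendix A.5 shows that these can grow linearly. In that example, however, a set outside the nested family has the required coverage and no regret. Their discussion proposes designing the candidate sets for the loss. This leads to our question: *if the sets are designed as well as possible, how much does it cost to act through them?*

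We call this cost the *price of coverage*, and give three kinds of results.

First, we compute its worst case. For losses in $[0,1]$ and $\alpha=0.1$, the best sets lose at most $0.588$ per round relative to the Bayes action, and at most a factor of about $5.34$. No choice of masses improves either constant. Loss-aware sets and labelwise masses are both needed, since without either one the factor is unbounded.

Second, we show that for every loss matrix the price is the minimax regret per round of the online problem. Arbitrary streams and inaccurate predictors therefore cost no more, to first order, than the worst i.i.d. stream with a known law. Keeping the number of misses within $B$ of its target at all times adds $\Theta(B^{-2})$ to the worst-case price.

Third, we evaluate the price for all twelve settings in the main experiments on DCP. It is zero in eight of them and positive in the other four.

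### 1.1 Related Work

**Prediction sets for decisions.** Kiyani et al. (2025) study the minimax action over a set. Wang and Dobriban (2026) add a scalar charge for outcomes outside it. Both optimize the set for a robust or risk-averse objective. Loss sublevel sets arise in that line of work, and also in Farzaneh and Simeone (2026). Zhao et al. (2026) bound the efficiency loss of conformal robust optimization through sensitivities of the problem. We evaluate the *true* risk of the induced action and obtain matching upper and lower bounds. Choosing a report for the action it induces is the viewpoint of Bayesian persuasion (Kamenica and Gentzkow, 2011).

**Online conformal prediction and regret.** Our coverage argument is that of Gibbs and Candès (2021). The controlled variable is a Lagrange multiplier, as in online allocation (Balseiro et al., 2023). The preprint arXiv:2612.35662 obtains long-run risk control and sublinear decision regret through constrained online optimization. Our comparator faces no coverage constraint, and we determine the resulting linear term. Our forecasting step is a version of the unbiased prediction method of Noarov et al. (2025), with the quadratic potential of Blackwell (1956).

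**Related extremal problems.** Our hard distributions equalize a Lagrangian across actions, as in randomized ski rental (Karlin et al., 1994). The equation $\pi(1-\log\pi)=\mu$ also gives the revenue guarantee of a seller who knows only the buyer's mean value (Carrasco et al., 2018). Inverse-square laws in a buffer size are known in queueing (Berry and Gallager, 2002). Saturating controllers are used for coverage by Angelopoulos et al. (2023).

## 2 Problem setup

### 2.1 Reports and robust actions

Let $\mathcal Y$ and $\mathcal A$ be finite sets with at least two elements, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$. The *size* of the loss is $\min\{|\mathcal A|,|\mathcal Y|\}$. For a distribution $p$ on $\mathcal Y$, write $r_p(a)=\mathbb E_p\,\ell(a,Y)$ and $r_p^\star=\min_a r_p(a)$.

A *report* is a set $C\subseteq\mathcal Y$ together with nonnegative masses $m=(m_y)_{y\notin C}$ of total at most one. Put $\ell_{\rm in}(C,a)=\max_{y\in C}\ell(a,y)$, with $\ell_{\rm in}(\emptyset,a)=0$. The labelwise rule of DCP takes the first minimizer $a(C,m)$, in a fixed order on $\mathcal A$, of

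$$
U(C,a,m)=\ell_{\rm in}(C,a)+\sum_{y\notin C}m_y\,[\ell(a,y)-\ell_{\rm in}(C,a)]_+ .
$$

Define the truncated loss $\ell_C(a,y)=\max\{\ell(a,y),\ell_{\rm in}(C,a)\}$. When $m_y=p(y)$ outside $C$, we write $a(C,p)$ and $U(C,a,p)$. In that case

$$
U(C,a,p)=\mathbb E_p\,\ell_C(a,Y). \tag{1}
$$

In particular, $a(\emptyset,p)$ is a Bayes action.

The *scalar rule* of Wang and Dobriban (2026) minimizes $(1-\beta)\ell_{\rm in}(C,a)+\beta\max_y\ell(a,y)$, where $\beta\in[0,1]$. For nonempty $C$, both objectives are strictly monotone in the vector $\ell_C(a,\cdot)$. We record this as follows.

> **(D)** If $C\ne\emptyset$ and $\ell_C(a',y)<\ell_C(a,y)$ for every $y$, then neither rule selects $a$, for any $m$ or $\beta$.

### 2.2 The price of coverage

Let $\Delta_p(C)=r_p(a(C,p))-r_p^\star$. The price at $p$ is the least excess risk of a random set with the required coverage:

$$
P_\alpha(\ell,p)=\min\{\mathbb E\,\Delta_p(C):\ \mathbb E\,p(C)\ge1-\alpha\},\qquad \alpha\in(0,1).
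$$

This linear program is feasible, since $C=\mathcal Y$ is allowed. By duality,

$$
P_\alpha(\ell,p)=\max_{\lambda\ge0}\Lambda_p(\lambda),\qquad
\Lambda_p(\lambda)=\min_C\{\Delta_p(C)+\lambda(1-\alpha-p(C))\}. \tag{2}
$$

The same duality holds for any subfamily of sets that contains $\mathcal Y$.

Call $p$ *generic* if $U(C,a,p)=U(C,a',p)$ holds only when $\ell_C(a,\cdot)=\ell_C(a',\cdot)$. This excludes finitely many hyperplanes, so generic distributions are dense. The price of the loss is

$$
P_\alpha(\ell)=\sup\{P_\alpha(\ell,p):p\text{ generic}\}.
$$

### 2.3 Online protocol

At round $t$, the learner sees a reference action $g_t$. This may be the best response to a predictor $\widehat p_t$, or the action of any other policy. The learner draws a report $(C_t,m_t)$, takes $a_t=a(C_t,m_t)$, and observes $y_t$. The label may depend on the whole past, but is conditionally independent of the current draw. We write

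$$
e_t=\mathbf 1\{y_t\notin C_t\},\qquad b_t=\sum_{s<t}(e_s-\alpha),\qquad
\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\{\ell(a_t,y_t)-\ell(g_t,y_t)\}.
$$

To measure whether the masses are honest, define for $y\notin C$

$$
E_T(C,a,y)=\sum_{t=1}^T\mathbf 1\{C_t=C,\ a_t=a\}\,(\mathbf 1\{y_t=y\}-m_{t,y}).
$$

## 3 Online prediction sets with priced miscoverage

### 3.1 Candidate sets

Let $\mathcal S$ consist of $\emptyset$ and the sets $\{y:\ell(a,y)\le\ell(a,y')\}$ for $(a,y')\in\mathcal A\times\mathcal Y$. It has at most $|\mathcal A||\mathcal Y|+1$ members, including $\mathcal Y$. No other candidates are needed.

**Proposition 1 (Sublevel sets suffice).** *For every $p$ and $C$, there is $S\in\mathcal S$ with $S\supseteq C$ and $a(S,p)=a(C,p)$.*

### 3.2 Algorithm

The algorithm charges a price $\lambda_t=\psi(b_t)\in[0,1/\alpha]$ for a miss. Unless stated otherwise, $\psi(b)=\operatorname{clip}_{[0,1/\alpha]}(\eta b)$ for a step size $\eta>0$. For a forecast $q$, define

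$$
C_t(q)=
\begin{cases}
\emptyset,&\lambda_t=0,\\
\text{a minimizer over }\mathcal S\text{ of }\Delta_q(C)-\lambda_t\,q(C),&0<\lambda_t<1/\alpha,\\
\mathcal Y,&\lambda_t=1/\alpha.
\end{cases}
$$

Forecast errors are stored in a vector $R_t$. It has one block in $\mathbb R^{\mathcal Y}$ for each pair in $\mathcal S\times\mathcal A$, one such block for each reference action, and one scalar coordinate. Let $A_t(q)$ be the linear map that takes $z\in\mathbb R^{\mathcal Y}$ and

- places $z$ in the block of the pair $(C_t(q),a(C_t(q),q))$;
- places $z$ in the block of $g_t$;
- places $\alpha\lambda_t\sum_{y\notin C_t(q)}z_y$ in the scalar coordinate.

All other entries are zero. We write $\delta_y$ for the point mass at $y$.

**Algorithm 1.** Set $R_0=0$ and $J=\lceil 2T^2\log|\mathcal Y|\rceil$. For $t=1,\dots,T$:

1. Observe $g_t$ and set $\lambda_t=\psi(b_t)$.
2. Run $J$ steps of exponential weights over the labels. At step $i$, choose a generic $q^i$ within $\ell_1$ distance $1/T$ of the current weights, and give label $y$ the gain $\langle R_{t-1},A_t(q^i)\delta_y\rangle$. Draw $q_t$ uniformly from $q^1,\dots,q^J$.
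3. Report $C_t=C_t(q_t)$ with masses $m_{t,y}=q_t(y)$, and take the robust action.
4. Observe $y_t$, update $b_{t+1}$, and set $R_t=R_{t-1}+A_t(q_t)(\delta_{y_t}-q_t)$.

**Computational cost.** Evaluating $C_t(q)$ takes $O(|\mathcal A|^2|\mathcal Y|^2)$ operations, and a round uses $J$ evaluations. A small continuous random perturbation of the weights is generic almost surely.

## 4 Theoretical analysis

We first solve the one-round problem and then turn to regret. All proofs are in Appendix A.

### 4.1 The worst-case price

For $N\ge2$, let $\phi_N(s)=(1+s/(N-1))^{-(N-1)}$, and let $\phi_\infty(s)=e^{-s}$. Define

$$
\pi_N=\max_{s>0}\frac{1-\alpha-\phi_N(s)}{s},\qquad
\rho_N=\max_{s>0}\frac{s-\alpha}{s-1+\phi_N(s)} .
$$

**Proposition 2 (Exact price of coverage).** *For every loss of size at most $N$ and every $p$,*

$$
P_\alpha(\ell,p)\le\min\{\pi_N,\ (\rho_N-1)\,r_p^\star\}.
$$

*The sublevel sets of a single Bayes action achieve this bound. Neither constant can be lowered, even if the masses are chosen arbitrarily or the scalar rule is used.*

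The first-order condition for $\pi_N$ gives

$$
\pi_N=u^N,\qquad\text{where } u\in(0,1)\text{ solves } Nu^{N-1}-(N-1)u^N=1-\alpha .
$$

For $N=2$, we have $\pi_2=(1-\sqrt\alpha)^2$ and $\rho_2=(1+\alpha)^2/(4\alpha)$. Both constants increase with $N$. The limits satisfy $\pi_\infty(1-\log\pi_\infty)=1-\alpha$ and $\rho_\infty\sim1/(2\alpha)$ as $\alpha\to0$. At $\alpha=0.1$, the rounded values are:

| $N$ | $2$ | $4$ | $\infty$ |
|---|---|---|---|
| Excess risk $\pi_N$ | 0.468 | 0.541 | 0.588 |
| Risk ratio $\rho_N$ | 3.03 | 4.18 | 5.34 |

The optimal set is random, so one may worry that it sometimes has very low coverage. The worst-case guarantee does not require this.

**Corollary 1 (A floor on conditional coverage).** *Suppose that every set used must also satisfy $p(C)\ge\gamma$, where $0<\gamma\le1-\alpha$. Then the worst-case price over losses of size at most $N$ is $\max\{\gamma,\pi_N\}$.*

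Thus a floor up to $\pi_N$ costs nothing in the worst case. Deterministic sets, which correspond to $\gamma=1-\alpha$, have worst-case price $1-\alpha$.

Proposition 2 combines loss-aware sets with labelwise masses. The next result shows that the risk ratio is unbounded without either one.

**Proposition 3 (Both ingredients are needed).**

1. *Consider threshold sets of a score that depends on $p$ but not on the loss, such as $1-p(y)$. For every $n\ge\max\{3,1/\alpha\}$, there is a problem with Bayes risk $1/n$ and price zero in which every random threshold set with coverage $1-\alpha$ has excess risk at least $(1-\alpha)(1-2/n)$.*
2. *For every $0<\varepsilon\le\min\{\alpha,1/7\}$, there is a problem with Bayes risk at most $3\varepsilon^2$ and price zero in which the scalar rule has risk at least $\varepsilon/2$ for every $C$ and $\beta$.*

### 4.2 Minimax decision regret

Let $\kappa=5(|\mathcal A||\mathcal Y|+1+1/\alpha)$.

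**Proposition 4 (The price is the minimax regret per round).** *Fix a loss of size $N$.*

1. *On every stream, Algorithm 1 satisfies $|b_t|\le1/(\alpha\eta)+1$ for all $t$, and $\mathbb E\sum_{C,a,y}E_T(C,a,y)^2\le21T$. Moreover,*

$$
\mathrm{Reg}_T\le\{P_\alpha(\ell)+\eta/2\}\,T+\kappa\sqrt T,
$$

$$
\mathbb E\sum_{t=1}^T\ell(a_t,y_t)\le\rho_N\,\mathbb E\sum_{t=1}^T\ell(g_t,y_t)+\eta T/2+\rho_N\kappa\sqrt T .
$$

2. *Let the labels be i.i.d. from a generic $p$, and let $g_t$ be a Bayes action. Suppose that a procedure has $\mathbb E\,b_{T+1}\le o(T)$ and $\mathbb E\,E_T(C,a,y)=o(T)$ for all $C$, $a$ and $y\notin C$. Then $\mathrm{Reg}_T\ge P_\alpha(\ell,p)\,T-o(T)$.*

With $\eta=T^{-1/2}$, the two parts identify $P_\alpha(\ell)$ as the optimal regret per round for procedures with valid coverage and unbiased masses. The upper bound assumes nothing about the accuracy of a predictor.

When the predictor is exact, the selection rule is also optimal for the distribution at hand.

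**Corollary 2 (Optimality with covariates).** *Suppose that $(X_t,Y_t)$ are i.i.d., and replace step 2 by taking $q_t$ to be the law of $Y_t$ given $X_t$. Consider any randomized policy $x\mapsto C(x)$ with marginal coverage at least $1-\alpha$ that acts by the labelwise rule with exact masses. The algorithm's expected cumulative loss exceeds that policy's by at most $\eta T/2$.*

DCP keeps $b_t$ in a bounded interval, which gives coverage at rate $1/T$. This stronger guarantee has an additional cost, whose order we can determine.

**Proposition 5 (The cost of fast coverage).** *Fix $\alpha$ and $N<\infty$. There are constants $c,c'>0$ such that the following hold for all $B\ge8$.*

1. *With a suitable $\psi$, Algorithm 1 keeps $|b_t|\le B$. For every loss of size at most $N$ and every stream, it has $\mathrm{Reg}_T\le(\pi_N+c'/B^2)T+\kappa\sqrt T+B/\alpha$.*
2. *For some loss of size $N$, every procedure that keeps $|b_t|\le B$ on all paths has $\mathrm{Reg}_T\ge(\pi_N+c/B^2)T-c'B$ on some stream. This holds whatever masses it reports.*

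## 5 The cost–loss model

The experiments of Wang, Zhou and Dobriban (2026) use $\mathcal A=\mathcal Y=\{0,\dots,D\}$, harms $0=h_0<\dots<h_D$, a cost ratio $f\in(0,1)$, and the loss

$$
\ell(a,y)=(h_a-h_y)_++k\,(h_y-h_a)_+,\qquad k=(1-f)/f .
$$

We keep these units, since the price scales linearly with the loss. Let $d_j=h_j-h_{j-1}$. Call the harms *separated* if $kd_j>h_j$ for every $j\ge1$.

**Proposition 6 (Price in the cost–loss model).** *For separated harms,*

$$
P_\alpha(\ell)=\sup_{\lambda>0}\ \lambda\Big\{1-\frac\alpha f-\prod_{j=1}^D\Big(1+\frac{d_j}{\lambda}\Big)^{-1}\Big\}.
$$

*The lower bound holds for arbitrary masses. In particular, the price is zero if and only if $\alpha\ge f$.*

All twelve settings have separated harms. At $\alpha=0.1$, the formula gives:

| Dataset | Harms | $f=0.05$ | $f=0.10$ | $f=0.25$ |
|---|---|---|---|---|
| AEMO, CFPB | $(0,1)$ | 0 | 0 | 0.135 |
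| Beijing | $(0,3,5,8)$ | 0 | 0 | 1.61 |
| Flood | $(0,5,15,30)$ | 0 | 0 | 5.9 |

In the eight settings with $f\le\alpha$, Algorithm 1 therefore has $O(\sqrt T)$ regret against any reference policy on every stream.

Thresholding the probabilities cannot achieve this. Take the Flood loss with $f=\alpha=0.1$ and $p=(0.88,0.04,0,0.08)$. A threshold set that omits label $3$ misses with probability at least $0.12$. So label $3$ must be included in at least one sixth of the rounds, in the long run. By Appendix A.6, including it forces action $3$, whose excess risk is $5$.

## 6 Discussion

The approximation error of DCP has two sources. The part due to the candidate family can be removed by using loss sublevel sets and pricing the misses. The remainder is the price of coverage, which no procedure with honest masses avoids. In the cost–loss model with separated harms, choosing $\alpha\ge f$ removes the remainder as well.

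We have assumed immediate feedback and have not optimized the $\sqrt T$ term or the running time. The tables give worst-case values, and we have not evaluated the algorithm on data.

## A Proofs

### A.1 Proof of Proposition 1

The empty set belongs to $\mathcal S$, so let $C\ne\emptyset$. Put $a=a(C,p)$ and $S=\{y:\ell(a,y)\le\ell_{\rm in}(C,a)\}$. Then $S\in\mathcal S$ and $S\supseteq C$. We have $\ell_S(a,\cdot)=\ell_C(a,\cdot)$, while $\ell_S(a',\cdot)\ge\ell_C(a',\cdot)$ for every $a'$. By (1), $a$ remains the first minimizer. ∎

### A.2 Proofs of Proposition 2 and Corollary 1

Write $\phi=\phi_N$.

**Upper bound.** Fix a Bayes action $a^\star$, and let $F$ be the distribution function of $X=\ell(a^\star,Y)$. For $\tau\in[0,1]$, put

$$
S_\tau=\{y:\ell(a^\star,y)\le\tau\},\qquad I(\tau)=\int_0^\tau F .
$$

Then $p(S_\tau)=F(\tau)$. For $a=a(S_\tau,p)$, identity (1) gives

$$
r_p(a)\le U(S_\tau,a,p)\le U(S_\tau,a^\star,p)\le\mathbb E\max\{X,\tau\}=r_p^\star+I(\tau).
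$$

Hence $M(\tau)=\max_{\sigma\le\tau}\Delta_p(S_\sigma)$ satisfies $M\le I$. It is a nondecreasing, right-continuous step function with $M(0)=0$.

The function $M$ has at most $N-1$ jumps, for two reasons.

- Each jump raises $M$ to a new positive value of $r_p(a)-r_p^\star$. This allows at most $|\mathcal A|-1$ jumps.
- Each jump occurs at a value of $\ell(a^\star,\cdot)$. None occurs at the smallest value, where $I=0$. This allows at most $|\mathcal Y|-1$ jumps.

Let $\tau_1<\dots<\tau_n$ be the jump points, and put $\tau_0=0$.

Fix $\lambda>0$ and let $v=\max_\tau\{\lambda F(\tau)-\Delta_p(S_\tau)\}$. Clearly $v\le\lambda$. Taking the smallest $\tau$ with $F(\tau)>0$ shows that $v>0$. Define $s\ge0$ by $\phi(s)=v/\lambda$. The dual function (2) of the family $\{S_\tau\}$ then equals

$$
\lambda\{1-\alpha-\phi(s)\}. \tag{3}
$$

Put $Z=v+M$ and $W(\tau)=v+\lambda^{-1}\int_0^\tau Z$. The definition of $v$ gives $\lambda F\le Z$, and therefore

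$$
Z\le v+I\le W .
$$

Since $Z$ is constant on $[\tau_{j-1},\tau_j)$, for $\tau\in[\tau_{j-1},\tau_j]$ we get

$$
W(\tau)\le W(\tau_{j-1})\{1+(\tau-\tau_{j-1})/\lambda\}.
$$

Multiply at most $N-1$ such factors and apply the arithmetic–geometric mean inequality. This gives

$$
W(\tau)\le v/\phi(\tau/\lambda)\qquad\text{for }0\le\tau\le\tau_n. \tag{4}
$$

Now $\lambda=\lambda F(1)\le Z(1)=Z(\tau_n)\le W(\tau_n)$. By (4), $\phi(\tau_n/\lambda)\le\phi(s)$, so

$$
\lambda s\le\tau_n\le1. \tag{5}
$$

We may therefore apply (4) at $\tau=\lambda s$, which yields $I(\lambda s)\le\lambda-v$. Consequently,

$$
r_p^\star\ge\int_0^{\lambda s}(1-F)\ge\lambda\{s-1+\phi(s)\}. \tag{6}
$$

Suppose that (3) is positive, so that $s>0$. By (5), it is at most $\pi_N$. By (6), it is at most

$$
r_p^\star\,\frac{1-\alpha-\phi(s)}{s-1+\phi(s)}\le(\rho_N-1)\,r_p^\star .
$$

At $\lambda=0$ the dual function is zero. Duality now proves the upper bound.

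For later use, (3) and (5) also give

$$
\Lambda_p(\lambda)\le H(\lambda):=\lambda\{1-\alpha-\phi(1/\lambda)\}. \tag{7}
$$

**Lower bound.** Let $D=N-1$, $\mathcal A=\mathcal Y=\{0,\dots,D\}$ and $\varepsilon\in(0,1)$. Take

$$
\ell(a,y)=(1-\varepsilon)\frac{\max\{a,y\}}D+\varepsilon\Big(1-\frac aD\Big). \tag{8}
$$

Suppose that $j=\max C$ and $a<j$. Then $\ell_C(a,y)-\ell_C(j,y)=\varepsilon(j-a)/D>0$ for every $y$. By (D), the selected action is at least $\max C$.

For $\lambda>0$, let $p_\lambda$ have distribution function $c_j=(1+1/(\lambda D))^{j-D}$. Then $c_0=\phi(1/\lambda)$, and

$$
\frac{\mathbb E\max\{j,Y\}-\mathbb E\max\{j-1,Y\}}D=\frac{c_{j-1}}D=\lambda(c_j-c_{j-1}).
$$

The action $a$ selected from $C$ satisfies $c_a\ge p_\lambda(C)$, trivially so when $C=\emptyset$. Summing over $j\le a$ gives

$$
r_{p_\lambda}(a)-r_{p_\lambda}(0)\ge(1-\varepsilon)\lambda\{p_\lambda(C)-\phi(1/\lambda)\}-\varepsilon. \tag{9}
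$$

Thus every random set with coverage at least $1-\alpha$ has excess risk at least $(1-\varepsilon)H(\lambda)-\varepsilon$. Summing over all $j\le D$ also gives

$$
r_{p_\lambda}^\star\le r_{p_\lambda}(0)=(1-\varepsilon)\{1-\lambda+\lambda\phi(1/\lambda)\}+\varepsilon .
$$

Put $s=1/\lambda$ and let $\varepsilon\to0$. The bound on the excess risk tends to $\{1-\alpha-\phi(s)\}/s$. The bound on the Bayes risk tends to $\{s-1+\phi(s)\}/s$. Optimizing over $s$ shows that each constant is sharp. ∎

**Proof of Corollary 1.** Let $\sigma=\min\{\tau:F(\tau)\ge\gamma\}$, so that $I(\sigma)\le\gamma\sigma$. The sets $S_\tau$ with $\tau\ge\sigma$ satisfy the floor.

Repeat the argument leading to (5) on $[\sigma,1]$, replacing $\Delta_p(S_\tau)$ by $[\Delta_p(S_\tau)-I(\sigma)]_+$. This quantity is at most $\int_\sigma^\tau F$. Its running maximum starts at zero and again has at most $N-1$ jumps. We obtain $\lambda s\le1-\sigma$, so the dual function is at most

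$$
I(\sigma)+\lambda\{1-\alpha-\phi(s)\}\le\gamma\sigma+(1-\sigma)\pi_N\le\max\{\gamma,\pi_N\}.
$$

The case $\lambda=0$ follows by continuity.

The lower bound $\pi_N$ follows from Proposition 2. For the lower bound $\gamma$, use (8) with $D=1$ and $p(0)$ just below $\gamma$. Every permitted set contains label $1$ and so induces action $1$. The excess risk is at least $(1-\varepsilon)p(0)-\varepsilon$. ∎

### A.3 Proof of Proposition 3

For part 1, let $p$ be uniform on $n$ labels, and let $y_0$ have the smallest score. Take two actions with losses $\mathbf 1\{y=y_0\}$ and $1-1/n$. The first is Bayes optimal. It is induced by $\mathcal Y\setminus\{y_0\}$, so the price is zero.

Every nonempty threshold set contains $y_0$, and by (D) it induces the second action. That action has excess risk $1-2/n$. Coverage requires a nonempty set with probability at least $1-\alpha$.

For part 2, let $p=(1-\varepsilon,\varepsilon,0)$ on $\{0,1,2\}$. Take three actions, in this order, with loss vectors

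$$
(0,\tfrac12,\tfrac12),\qquad(\varepsilon,\varepsilon,\varepsilon),\qquad(\varepsilon^2,2\varepsilon,1).
$$

Their risks are $\varepsilon/2$, $\varepsilon$, and at most $3\varepsilon^2$. For $C=\{0\}$, truncation changes none of the three vectors. The labelwise rule therefore selects the third action, and the price is zero.

Under the scalar rule, the first action is preferred to the third whenever $C\subseteq\{0\}$. The second is preferred to the third for every other $C$. So the third action is never selected. ∎

### A.4 Proofs of Proposition 4 and Corollary 2

**Coverage.** If $b_t\le0$, the set is empty and $b_t$ increases. If $b_t\ge1/(\alpha\eta)$, the set is full and $b_t$ decreases. Steps have size at most one, so $|b_t|\le1/(\alpha\eta)+1$.

**Forecast errors.** We have $\|A_t(q)(\delta_y-q)\|_2^2\le5$ and $\|A_t(q)\delta_y\|_2^2\le3$. Hence $\|R_{t-1}\|_2\le\sqrt5\,T$, and the gains in step 2 lie in $[-4T,4T]$.

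For gains in an interval of length $L$, suitably tuned exponential weights over $n$ experts has regret at most $L\sqrt{(J/2)\log n}$ after $J$ steps (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here this is at most $4$ per step. Replacing the weights by $q^i$ adds at most $4$ per step. Thus, for every $y$,

$$
\frac1J\sum_{i=1}^J\langle R_{t-1},A_t(q^i)(\delta_y-q^i)\rangle\le8 .
$$

Expanding the square gives $\mathbb E\|R_t\|_2^2\le\mathbb E\|R_{t-1}\|_2^2+21$. Hence $\mathbb E\|R_T\|_2^2\le21T$. Each $E_T(C,a,y)$ is either zero or a distinct coordinate of $R_T$, which proves the claim about the masses.

**Regret.** Put

$$
\Lambda_t=\Delta_{q_t}(C_t)+\lambda_t\{1-\alpha-q_t(C_t)\}.
$$

If $0<\lambda_t<1/\alpha$, Proposition 1 gives $\Lambda_t=\Lambda_{q_t}(\lambda_t)$. If $\lambda_t=0$, then $\Lambda_t=0$. If $\lambda_t=1/\alpha$, then $\Lambda_t=\Delta_{q_t}(\mathcal Y)-1\le0$. Since $q_t$ is generic, (2) and Proposition 2 give in every case

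$$
\Lambda_t\le\min\{P_\alpha(\ell),\ (\rho_N-1)\,r_{q_t}^\star\}. \tag{10}
$$

Fix $\rho\ge1$. Let $w$ have entries $\ell(a,\cdot)$ in block $(C,a)$, entries $-\rho\,\ell(g,\cdot)$ in block $g$, and scalar coordinate $1/\alpha$. By the definition of $R_T$,

$$
\sum_t\{\ell(a_t,y_t)-\rho\,\ell(g_t,y_t)+\lambda_t(e_t-\alpha)\}
=\sum_t\{\Lambda_t+r_{q_t}^\star-\rho\,r_{q_t}(g_t)\}+\langle w,R_T\rangle .
$$

Since $\|w\|_2\le\rho(|\mathcal A||\mathcal Y|+1+1/\alpha)$, the last term has expectation at most $\rho\kappa\sqrt T$.

Let $\Psi(b)=\int_0^b\psi$, and let $L_t$ be the Lipschitz constant of $\psi$ on $[b_t-1,b_t+1]$. Then

$$
-\lambda_t(e_t-\alpha)\le\Psi(b_t)-\Psi(b_{t+1})+L_t/2. \tag{11}
$$

Combining these bounds with $r_{q_t}(g_t)\ge r_{q_t}^\star$ gives

$$
\mathbb E\sum_t\{\ell(a_t,y_t)-\rho\,\ell(g_t,y_t)\}
\le\mathbb E\sum_t\{\Lambda_t-(\rho-1)r_{q_t}^\star+L_t/2\}-\mathbb E\,\Psi(b_{T+1})+\rho\kappa\sqrt T. \tag{12}
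$$

For the default $\psi$, we have $L_t\le\eta$ and $\Psi\ge0$. Taking $\rho=1$ and $\rho=\rho_N$ in (12), and using (10), proves part 1.

**Lower bound.** Fix $C$ and $a\ne a'=a(C,p)$. If the two actions have the same truncated loss, then $a$ comes later in the order and is never selected with $C$. Otherwise, genericity gives

$$
\zeta=U(C,a,p)-U(C,a',p)>0 .
$$

In each round with $(C_t,a_t)=(C,a)$, the same difference evaluated at $m_t$ is nonpositive. The difference is affine in the masses, with coefficients in $[-1,1]$. Since $y_t$ is independent of the report,

$$
\zeta\;\mathbb E\,\#\{t:(C_t,a_t)=(C,a)\}\le\sum_{y\notin C}|\mathbb E\,E_T(C,a,y)|=o(T).
$$

So $a_t=a(C_t,p)$ in all but $o(T)$ rounds, in expectation. For a maximizer $\lambda$ in (2),

$$
\mathrm{Reg}_T\ge\mathbb E\sum_t\Delta_p(C_t)-o(T)\ge T\Lambda_p(\lambda)-\lambda\,\mathbb E\,b_{T+1}-o(T).
$$

This proves part 2. ∎

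**Proof of Corollary 2.** Let $\Delta\ge0$ be the expected excess risk of the comparison policy. The price $\lambda_t$ is independent of $X_t$. When $0<\lambda_t<1/\alpha$, compare $C_t$ with the policy's set and use its marginal coverage. This gives $\mathbb E[\Lambda_t\mid\lambda_t]\le\Delta$. At the endpoints, $\Lambda_t\le0$.

The forecast is exact, so $\mathbb E\Lambda_t$ equals the algorithm's expected excess risk plus $\mathbb E[\lambda_t(e_t-\alpha)]$. Sum over $t$ and apply (11). ∎

### A.5 Proof of Proposition 5

The function $H$ in (7) satisfies $H''(\lambda)=-\phi''(1/\lambda)/\lambda^3<0$ and $H(0+)=0$. Also $H(\lambda)\le1-\alpha\lambda$, because $\phi(s)\ge1-s$. So its maximum $\pi_N>0$ is attained at a point $\lambda^\star\in(0,1/\alpha)$. There are therefore $\nu,\nu'>0$ with

$$
H(\lambda)\le\pi_N-\nu(\lambda-\lambda^\star)^2\quad\text{for }0<\lambda<1/\alpha,
$$

$$
H(\lambda)\ge\pi_N-\nu'(\lambda-\lambda^\star)^2\quad\text{for }|\lambda-\lambda^\star|\le\lambda^\star/2 .
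$$

**Part 1.** Let $K=\max\{6/\alpha,\ 7/\nu,\ 3/(\alpha^2\pi_N)\}$. For $|b|<B$, set

$$
\chi(b)=\frac{K}{B-b}-\frac{K}{B+b},\qquad
\psi(b)=\operatorname{clip}_{[0,1/\alpha]}\{\lambda^\star+\chi(b)\}.
$$

Write $z=B-|b|$. Then $\chi'(b)\le2K/z^2$ everywhere, and $|\chi(b)|\ge2K/(3z)$ when $|b|\ge B/2$.

If $z\le4$, then $|\chi(b)|\ge1/\alpha$. The forced set then moves $b$ toward zero. Hence $z_t=B-|b_t|\ge3$ at all times, and

$$
L_t/2\le K/(z_t-1)^2\le3K/z_t^2 .
$$

We claim that $\Lambda_t+L_t/2\le\pi_N+12K/B^2$. There are three cases.

- If $|b_t|\le B/2$, then $\Lambda_t\le\pi_N$ and $L_t/2\le12K/B^2$.
- If $|b_t|>B/2$ and $0<\lambda_t<1/\alpha$, then (7) gives $\Lambda_t\le\pi_N-4\nu K^2/(9z_t^2)\le\pi_N-3K/z_t^2$.
- If $\lambda_t\in\{0,1/\alpha\}$, then $\Lambda_t\le0$. At any unclipped point we have $|\chi|\le1/\alpha$, so either $|b|\le B/2$ or $z\ge2K\alpha/3$. Hence $L_t/2\le\max\{4K/B^2,\ 9/(4K\alpha^2)\}\le\max\{4K/B^2,\pi_N\}$.

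Since $|\Psi|\le B/\alpha$, inequality (12) with $\rho=1$ proves part 1.

**Part 2.** Let $\mu=\min\{\alpha,1-\alpha\}$ and $\theta=\min\{\lambda^\star,\mu^2/(4\nu')\}$. Use the loss (8) and the reference action $g_t=0$. Draw $y_t$ from $p_{\lambda_t}$, where now $\lambda_t=\lambda^\star+\theta b_t/B^2$. By (9),

$$
\mathrm{Reg}_T\ge(1-\varepsilon)\,\mathbb E\sum_t\{H(\lambda_t)-\lambda_t(e_t-\alpha)\}-\varepsilon T .
$$

Since $|\lambda_t-\lambda^\star|\le\theta/B$, we have $H(\lambda_t)\ge\pi_N-\nu'\theta^2/B^2$. Moreover,

$$
\sum_t b_t(e_t-\alpha)=\tfrac12\Big\{b_{T+1}^2-\sum_t(e_t-\alpha)^2\Big\}\le\tfrac12(B^2-\mu^2T).
$$

The sum inside the expectation is therefore at least

$$
\{\pi_N+\theta\mu^2/(4B^2)\}\,T-2\lambda^\star B .
$$

Choosing $\varepsilon$ small enough, depending on $B$, gives the claim with $c=\theta\mu^2/8$. ∎

### A.6 Proof of Proposition 6

**The selected action is at least $\max C$.** Let $j=\max C$ and $a<j$. Separation gives

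$$
\ell_{\rm in}(C,a)\ge kd_j>h_j\ge\ell_{\rm in}(C,j).
$$

For $y\le j$, we have $\ell(j,y)\le h_j$. For $y>j$, we have $\ell(j,y)<\ell(a,y)$. So $\ell_C(j,y)<\ell_C(a,y)$ for every $y$, and (D) applies.

**Upper bound.** Fix $p$ and put $c_j=1-p(Y>j)/f$. This sequence is nondecreasing, and $c_D=1$. Direct calculation gives

$$
r_p(j)-r_p(j-1)=d_jc_{j-1}. \tag{13}
$$

Thus the smallest index $j^\star$ with $c_{j^\star}>0$ is a Bayes action.

Let $j\ge j^\star$ and $C=\{0,\dots,j\}$. For $a\ge j$, we have $\ell_C(a,y)=\max\{h_a,k(h_y-h_a)\}$. Passing from $a$ to $a+1$ raises this by $d_{a+1}$ when $y\le a$. It lowers it by at most $kd_{a+1}$ when $y>a$. The robust objective therefore increases by at least $d_{a+1}c_a>0$. Hence $a(C,p)=j$.

This set has excess risk $G_j=\sum_{j^\star<i\le j}d_ic_{i-1}$ and miscoverage $f(1-c_j)$. Fix $\lambda>0$ and let

$$
v=\max_{j\ge j^\star}(\lambda c_j-G_j)>0 .
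$$

For $j>j^\star$, we have $c_{j-1}\le(G_{j-1}+v)/\lambda$. Hence $G_j+v\le(G_{j-1}+v)(1+d_j/\lambda)$, and

$$
\lambda\le G_D+v\le v\prod_{j=1}^D(1+d_j/\lambda).
$$

It follows that

$$
\Lambda_p(\lambda/f)\le\lambda(1-\alpha/f)-v\le\lambda\Big\{1-\frac\alpha f-\prod_{j=1}^D(1+d_j/\lambda)^{-1}\Big\}.
$$

Duality (2) gives the upper bound.

**Lower bound.** Fix $\lambda>0$. Put $c_j=\prod_{i>j}(1+d_i/\lambda)^{-1}$, and choose $p$ with $p(Y>j)=f(1-c_j)$. By (13), $r_p(a)-r_p(0)=\lambda(c_a-c_0)$.

For any masses, the action $a$ selected from $C$ has $p(Y>a)\le1-p(C)$. Therefore

$$
r_p(a)-r_p(0)\ge\lambda\Big\{1-\frac{1-p(C)}f-c_0\Big\}.
$$

Averaging over a random set with coverage at least $1-\alpha$ gives the lower bound at $p$. Both sides of the last display are continuous in $p$, and the restriction $a\ge\max C$ does not depend on $p$. So the bound holds at nearby generic distributions up to an arbitrarily small error.

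Finally, the product in the formula is positive and tends to zero as $\lambda\to0$. The supremum is therefore positive when $\alpha<f$ and zero otherwise. ∎
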